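# On the Limits of Direct Data-Driven Predictive Control from Independent Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regularization can improve direct data-driven predictive control in the setting of Krishnan and Pasqualetti. The task is open-loop tracking of a constant reference over a horizon $T$, with constant cost weights, for a minimal single-input single-output linear system with nondegenerate Gaussian process noise. The data are $N$ independent experiments with white Gaussian inputs. We call a design direct if it combines the recorded inputs with weights that depend only on their Gram matrix and on the recorded outputs. This allows any penalty on the weights, even one tuned to the true system.

For every such system with finite nonzero static gain, and for large $T$, the smallest expected suboptimality gap of a direct design is of order $T\min\{1,N_T/N\}$. The explicit threshold $N_T$ grows linearly, polynomially or exponentially in $T$, according as the spectral radius is below, equal to or above one. We obtain the exact leading constant as $T$ and $N/T$ grow, and show that the unregularized design is optimal within a system-dependent factor once $N\ge\max\{2T,N_T\}$. The exponential requirement also holds with high probability and for causal least-squares predictors, whereas an indirect design avoids it on first-order systems. On each stable system in this class, for large $T$, one fixed indirect design outperforms every direct design at every dataset size.

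## I. Introduction

Comparisons of direct and indirect data-driven control usually select one representative of each approach. Their conclusions may therefore change when a better regularizer or identification method is found. Krishnan and Pasqualetti [1] made such a comparison for stochastic linear systems, and pointed to the need for an analysis that does not depend on the chosen techniques. We give such an analysis for the direct approach in their setting.

The system is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad x_0=0, \tag{1}$$

with $x_t\in\mathbb R^n$ and scalar $u_t,y_t$. The realization is controllable and observable, and the $w_t$ are i.i.d. centered Gaussian vectors with covariance $\Omega\succ0$. The control task is

$$\min_{u_0,\dots,u_{T-1}}\ \mathbb E\sum_{t=0}^{T-1}\big(u_t^2+(y_{t+1}-1)^2\big). \tag{2}$$

The designer has matrices $U,Y\in\mathbb R^{T\times N}$. Their columns are the inputs $(u_0,\dots,u_{T-1})$ and outputs $(y_1,\dots,y_T)$ of $N$ independent experiments. The entries of $U$ are i.i.d. standard normal and independent of the noise. Other constant positive weights, nonzero constant references and input variances reduce to this case by scaling.

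The direct design of [1] implicitly uses the model $YU^\dagger$. Its squared error is bounded there at the rate $\sigma_{\rm w}T^2/N$, where $\sigma_{\rm w}$ is the noise variance of $y_T$. The indirect design of [1] fits a model of fixed order, which converges faster but is biased. This leads to two regimes, with the indirect design preferred on small datasets and the direct design on large ones. We ask whether any direct design has a better dependence on $T$, and whether the second regime survives a better choice of indirect design.

**Contributions.** We first prove a lower bound on the suboptimality gap of all designs that see the inputs only through their Gram matrix. It holds at each individual system and assumes neither unbiasedness nor continuity. For systems with finite nonzero static gain, we then find the optimal gap in this class for long horizons, with its leading constant when $N/T\to\infty$. We compute the corresponding constant for the design of [1], which measures the room left for improvement. For unstable systems, we extend the exponential lower bound to causal least-squares predictors and show that it holds with high probability. Finally, we show that elementary indirect designs beat these bounds on stable systems and on first-order unstable systems.

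**Related work.** Regularized direct designs go back to DeePC [2]. Their relation to indirect designs is studied in [3], [4], and causal variants in [5]. The closest work on fundamental limits is by He et al. [6], [7]. They use the biased Cramér–Rao inequality to bound the risk of controllers with a prescribed bias function, and the risk of arbitrary controllers integrated over systems. They note that their pointwise bound vanishes when optimized over the bias. We observe that, for direct designs, a symmetry determines the relevant derivatives of the bias. The optimized pointwise bound is then positive, and turns out to be sharp. The lower bounds in [8], [9] apply to all learning algorithms, so they do not separate the two approaches. Somalwar et al. [10] compare particular single-step and multi-step predictors for stable systems as the dataset grows. Tu and Recht [11] separate particular model-based and model-free methods for the linear quadratic regulator. Sun et al. [12] prove an exponential separation for a general class of model-free methods on specially constructed decision processes.

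The use of rotation invariance to bound a whole class of learning algorithms is known from Ng [13] and, for noisy regression, from Warmuth et al. [14]. Wahl [15] develops Chapman–Robbins inequalities for equivariant models. Lemma II.1 below is an instance of these ideas. Our contribution is their application to direct control, the resulting sharp dependence on the system and the horizon, and a matching design.

## II. Limits of data-driven control design

Let $J$ be the $T\times T$ lower shift matrix and let $\mathbf 1$ be the vector of ones. With $g_k=CA^kB$ and $\mathcal G=\sum_{k<T}g_kJ^k$, the data satisfy

$$Y=\mathcal GU+V.$$

The columns of $V$ are independent centered Gaussian vectors with a covariance $\Sigma\succ0$. Define

$$H=I+\mathcal G^\top\mathcal G,\qquad \mathbf b=\mathcal G^\top\mathbf 1,\qquad S=\mathcal G^\top\Sigma^{-1}\mathcal G,\qquad \bar s=B^\top\Omega^{-1}B.$$

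Since $BB^\top\preceq\bar s\,\Omega$, we have $\mathcal G\mathcal G^\top\preceq\bar s\,\Sigma$, and hence $S\preceq\bar sI$.

Up to a term that does not depend on the input, the cost (2) is $\|\mathbf u\|^2+\|\mathcal G\mathbf u-\mathbf 1\|^2$. Its minimizer is $\mathbf u^*=H^{-1}\mathbf b$, and the suboptimality gap of [1] is

$$\mathrm{Gap}(\mathbf u)=(\mathbf u-\mathbf u^*)^\top H(\mathbf u-\mathbf u^*).$$

Thus $\mathrm{Gap}(0)$ is the loss from applying no control. The certainty-equivalent input for a model $\widehat{\mathcal G}$ is

$$\widehat{\mathbf u}=\widehat H^{-1}\widehat{\mathcal G}^\top\mathbf 1,\qquad \widehat H=I+\widehat{\mathcal G}^\top\widehat{\mathcal G}. \tag{3}$$

Norms without a subscript are Euclidean or spectral. The constants $c,T_0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $(A,B,C,\Omega)$.

### A. Direct data-driven control

We call a design *direct* if

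$$\widehat{\mathbf u}=U\mathbf z,\qquad \mathbf z=\phi(U^\top U,Y), \tag{4}$$

for some measurable map $\phi$. The map may depend on $N$, on $T$ and on the true system. In particular, (4) covers every program

$$\min_{\mathbf z\in\mathbb R^N}\ \|U\mathbf z\|^2+\|Y\mathbf z-\mathbf 1\|^2+h(\mathbf z;U^\top U,Y), \tag{5}$$

with ties broken by a rule that depends only on the objective. The penalty $h$ may be nonconvex or take the value $+\infty$.

Since $U^\dagger U$ is a function of $U^\top U$, this includes the $\ell_1$, quadratic and projection penalties of [2], [3], applied to the present data. Definition (4) also allows slack variables on the output, low-rank truncation of the stacked data matrix, and tuning by cross-validation of output predictions. The design of [1] is (5) with $\mathbf z$ restricted to the row space of $U$. For $N\ge T$ it equals (3) with $\widehat{\mathcal G}=YU^\dagger$, and we denote it by $\widehat{\mathbf u}_{\rm ls}$.

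Every direct design satisfies

$$\widehat{\mathbf u}(QU,Y)=Q\,\widehat{\mathbf u}(U,Y) \tag{6}$$

for all orthogonal $Q$. As a result, it cannot have a large mean without also having a large variance.

**Lemma II.1 (Variance forced by symmetry).** *Let a direct design have mean $\mathbf m$ and finite covariance $\Gamma$. For every skew-symmetric $K$ and every $\mathbf x\in\mathbb R^T$,*

$$(\mathbf x^\top K\mathbf m)^2\le N\,\mathrm{tr}(K^\top SK)\;\mathbf x^\top\Gamma\mathbf x .$$

Let $\mathcal E(N,T)$ be the infimum of $\mathbb E\,\mathrm{Gap}(\widehat{\mathbf u})$ over all direct designs, at the given system.

**Theorem II.2 (Lower bound for every horizon).** *For all $N,T\ge1$,*

$$\mathcal E(N,T)\ge\mathbf b^\top\left[H^{-1}-\Big(H+\frac{(\mathrm{tr}H)I-H}{2N\bar s}\Big)^{-1}\right]\mathbf b .$$

Both statements are proved in Appendix A. For the unit delay $A=0$, $B=C=\Omega=1$, the theorem gives

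$$\mathcal E(N,T)\ge\frac{T(T-1)}{2(2N+T-1)}.$$

Hence the rate $T^2/N$ is unavoidable even on this simplest system.

From now on we assume a finite nonzero static gain:

$$\det(I-A)\ne0,\qquad \gamma:=C(I-A)^{-1}B\neq0. \tag{7}$$

Define the signal-to-noise ratio at zero frequency and the threshold dataset size by

$$s=\frac{\gamma^2}{C(I-A)^{-1}\Omega(I-A)^{-\top}C^\top},\qquad N_T=\frac{\mathrm{tr}\big[H(S+sI)^{-1}\big]}{1+\gamma^2}.$$

Let $\rho$ be the spectral radius of $A$, and let $\kappa$ be the size of the largest Jordan block with an eigenvalue of modulus $\rho$.

**Theorem II.3 (The best direct design).** *Assume (7) and $T\ge T_0$.*

*(i) For all $N\ge1$,*

$$\mathcal E(N,T)\ge\big(1-cT^{-1/2}\big)\frac{N_T}{N+N_T}\,\mathrm{Gap}(0).$$

*(ii) For all $N\ge2T$,*

$$\mathcal E(N,T)\le\big(1+cT^{-1/2}+c\sqrt{T/N}\big)\frac{N_T}{N+N_T}\,\mathrm{Gap}(0).$$

*(iii) We have $\mathrm{Gap}(0)=T\gamma^2/(1+\gamma^2)+O(\sqrt T)$ and*

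$$N_T\asymp\mathrm{tr}H\asymp\begin{cases}T,&\rho<1,\\ T^{2\kappa},&\rho=1,\\ T^{2\kappa-2}\rho^{2T},&\rho>1.\end{cases}$$

The proof is in Appendix C. Since the zero input is a direct design, it follows that $\mathcal E(N,T)\asymp T\min\{1,N_T/N\}$ for every $N$. If $\rho\ge1$, then as $T\to\infty$,

$$\mathcal E(N,T)\sim\frac{N_T}{N+N_T}\,\mathrm{Gap}(0)\qquad\text{uniformly in }N\ge1.$$

Indeed, the zero input matches (i) for $N\le T^{3/2}$, and (ii) covers larger $N$. If $\rho<1$, the same equivalence holds when $N/T$ tends to zero or to infinity.

The design that proves (ii) is tuned to the true system, and its purpose is to show that (i) is exact. The next result shows that the untuned design of [1] already has the optimal order.

**Theorem II.4 (The unregularized design).** *Assume (7) and $T\ge T_0$, and let*

$$N_T^{\rm ls}=\frac{s^{-1}\mathrm{tr}(H^{-1})+\mathrm{tr}(\Sigma\mathcal GH^{-1}\mathcal G^\top)}{1+\gamma^2}.$$

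*Then $N_T^{\rm ls}\lesssim N_T$, and for $N\ge\max\{2T,N_T\}$,*

$$\mathbb E\,\mathrm{Gap}(\widehat{\mathbf u}_{\rm ls})=\frac{\mathrm{Gap}(0)}{N}\Big[N_T^{\rm ls}+O\big(T^{-1/2}+\sqrt{N_T/N}\big)N_T\Big].$$

The proof is in Appendix D. When $T$ and $N/N_T$ are large, the best direct design thus improves on [1] by the bounded factor $N_T^{\rm ls}/N_T$.

For unstable systems, one might suspect that the expected gap is driven by rare events, or that imposing causality would remove the exponential growth. The following theorem excludes both possibilities.

**Theorem II.5 (Unstable systems).** *Assume (7), $\rho>1$ and $T\ge T_0$. Consider a measurable design of either of the following types.*

*(a) It satisfies (6) for the rotations $Q$ that act on a single pair of coordinates $(u_{2j},u_{2j+1})$, for every $j$.*

*(b) It is given by (3), where $\widehat{\mathcal G}(\Lambda U,Y)=\widehat{\mathcal G}(U,Y)\Lambda^{-1}$ for every positive diagonal $\Lambda$.*

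*Then, for every $N\ge1$, with probability at least $1-c/T$,*

$$\mathrm{Gap}(\widehat{\mathbf u})\ge\mathrm{Gap}(0)-c\log(NT).$$

The proof is in Appendix E. Type (a) contains all direct designs. For $N\ge T$, type (b) contains least-squares regression of $Y$ on $U$ with any prescribed zero pattern, and so contains causal and banded predictors. If $\log N=o(T)$, then with high probability these designs recover at most a vanishing fraction of the benefit of control.

### B. Indirect data-driven control

Two classical estimators suffice for our comparison. The first is correlation analysis [16] with a slowly growing number of lags:

$$\widehat{\mathcal G}=\sum_{k<L}\widehat g_kJ^k,\qquad \widehat g_k=\frac{\mathrm{tr}(Y^\top J^kU)}{N(T-k)},\qquad L=\min\{T,\lceil\log^2(NT)\rceil\}. \tag{8}$$

It needs no knowledge of the order, the decay rate or the noise covariance.

The second applies when $n=1$. It regresses $y_T$ on $(y_{T-1},u_{T-1})$ across the experiments by ordinary least squares, and uses the coefficients $(\widehat a,\widehat b)$ to form

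$$\widehat{\mathcal G}=\widehat b\,(I-\widehat aJ)^{-1}. \tag{9}$$

**Theorem II.6 (Indirect designs).** *Assume (7) and $T\ge T_0$.*

*(i) If $\rho<1$, the design (3), (8) satisfies $\mathbb E\,\mathrm{Gap}(\widehat{\mathbf u})\le cL/N$ for all $N\ge1$.*

*(ii) If $n=1$, $|A|>1$, $\delta\in(0,1)$ and $N\ge c/\delta$, the design (3), (9) satisfies $\mathrm{Gap}(\widehat{\mathbf u})\le cT/(\delta N)$ with probability at least $1-\delta$.*

The proof is in Appendix F.

## III. A comparison of the two approaches

Fix a stable system satisfying (7), and let $\widehat{\mathbf u}_{\rm id}$ be the design (3), (8). Theorems II.3 and II.6 give, for $T\ge T_0$ and every $N\ge1$,

$$\frac{\mathcal E(N,T)}{\mathbb E\,\mathrm{Gap}(\widehat{\mathbf u}_{\rm id})}\gtrsim\frac{T\min\{N,T\}}{L}\gtrsim\frac{T}{\log^2T}.$$

The last step uses $L\lesssim\log^2T$ when $N\le T$, and $L\le T$ otherwise. Once the horizon exceeds a system-dependent value, there is therefore no dataset size at which a direct design is preferable. This is consistent with the comparison in [1], where the identified model has a fixed order. It shows that, at long horizons, the regime favoring the direct approach comes from that choice of model.

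For unstable systems the separation can be exponential. Consider $A=2$ and $B=C=\Omega=1$. Here $S=I$, $s=\gamma^2=1$ and $N_T\sim4^T/9$. To bring the expected gap down to $\mathrm{Gap}(0)/2$, the best direct design needs $(1+o(1))4^T/9$ experiments. By Theorem II.5, exponentially many are still needed to reach this level with probability $0.9$, even with a causal least-squares predictor. The design (3), (9) reaches it with that probability from a number of experiments that does not depend on $T$.

First-order systems also show how little regularization can gain. They have $S=sI$ and $\Sigma=\mathcal G\mathcal G^\top/s$. If $\lambda_i$ are the eigenvalues of $\mathcal G^\top\mathcal G$, then

$$\frac{N_T^{\rm ls}}{N_T}=\frac{2\sum_i(1+\lambda_i^2)/(1+\lambda_i)}{\sum_i(1+\lambda_i)}\in[1,2].$$

The ratio equals one for the unit delay, where the design of [1] is asymptotically the best direct design. It tends to two when $|A|>1$.

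## IV. Concluding remarks

For the systems considered here, the dependence of the direct design of [1] on the horizon is optimal within the class (4), and it is far from optimal among all designs. We have not determined the leading constant for stable systems when $N$ is proportional to $T$, although our bounds give the order there.

The lower bounds rest on symmetries that some designs break. They do not cover designs that pool time shifts of the data, as Hankel matrices do, or that use input-rate penalties or componentwise input constraints. The constants are not uniform over systems. Finally, as in [1], the gap measures the quality of an open-loop plan. It omits the noise cost $\mathrm{tr}\,\Sigma$, which no such plan can change and which is itself exponential for unstable systems. Receding-horizon performance requires a separate analysis.

## References

[1] V. Krishnan and F. Pasqualetti. On direct vs indirect data-driven predictive control. arXiv:2103.14936, 2021.

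[2] J. Coulson, J. Lygeros, and F. Dörfler. Data-enabled predictive control: In the shallows of the DeePC. *European Control Conference*, 2019.

[3] F. Dörfler, J. Coulson, and I. Markovsky. Bridging direct & indirect data-driven control formulations via regularizations and relaxations. arXiv:2101.01273, 2021.

[4] P. Mattsson, F. Bonassi, V. Breschi, and T. B. Schön. On the equivalence of direct and indirect data-driven predictive control approaches. arXiv:2403.05860, 2024.

[5] M. Sader et al. Causality-informed data-driven predictive control. *IEEE Transactions on Control Systems Technology*, 2025.

[6] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson. Fundamental limitations of data-driven control: A statistical decision perspective. arXiv:2608.01098, 2026.

[7] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson. Fundamental limits of data-driven predictive control. arXiv:2611.15289, 2026.

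[8] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. arXiv:2205.14035, 2022.

[9] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.

[10] A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.

[11] S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *COLT*, 2019.

[12] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

[13] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

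[14] M. K. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.

[15] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869, 2020.

[16] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 1999.

[17] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2):217–288, 2011.

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix

Throughout, $D=\Sigma^{-1/2}\mathcal G$, so that $S=D^\top D$ and $\|D\|^2\le\bar s$. We also write $\mathbf r^*=\mathbf 1-\mathcal G\mathbf u^*$, so that $\mathbf u^*=\mathcal G^\top\mathbf r^*$.

### A. Proofs of Lemma II.1 and Theorem II.2

Let $Q=e^{\theta K}$ and $D_\theta=D(Q^\top-I)$. The pair $(QU,Y)$ is distributed as a dataset generated with $\mathcal GQ^\top$ in place of $\mathcal G$. Relative to the original law, and given the inputs, this shifts the mean of $\Sigma^{-1/2}Y$ by $D_\theta U$. For small $\theta$, the likelihood ratio $\ell_\theta$ therefore satisfies

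$$\mathbb E\ell_\theta^2=\mathbb E\,e^{\|D_\theta U\|_F^2}=\det(I-2D_\theta^\top D_\theta)^{-N/2}=1+N\theta^2\,\mathrm{tr}(K^\top SK)+o(\theta^2).$$

By (6), $\mathbb E[\ell_\theta\widehat{\mathbf u}]=Q\mathbf m$. The Cauchy–Schwarz inequality gives

$$\big(\mathbf x^\top(Q-I)\mathbf m\big)^2=\big(\mathbb E[(\ell_\theta-1)\,\mathbf x^\top(\widehat{\mathbf u}-\mathbf m)]\big)^2\le(\mathbb E\ell_\theta^2-1)\,\mathbf x^\top\Gamma\mathbf x.$$

Dividing by $\theta^2$ and letting $\theta\to0$ proves the lemma.

A design with finite expected gap has a finite second moment, and

$$\mathbb E\,\mathrm{Gap}(\widehat{\mathbf u})=(\mathbf m-\mathbf u^*)^\top H(\mathbf m-\mathbf u^*)+\mathrm{tr}(H\Gamma). \tag{10}$$

Take $K=\mathbf x\mathbf m^\top-\mathbf m\mathbf x^\top$ and let $d=\|\mathbf x\|^2\|\mathbf m\|^2-(\mathbf x^\top\mathbf m)^2$. Then $\mathbf x^\top K\mathbf m=d$ and $\mathrm{tr}(K^\top SK)\le\bar s\|K\|_F^2=2\bar sd$. The lemma yields

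$$\Gamma\succeq\frac{\|\mathbf m\|^2I-\mathbf m\mathbf m^\top}{2N\bar s}.$$

Substituting in (10) and minimizing over $\mathbf m$ proves the theorem. ∎

### B. Auxiliary estimates

For a vector, $O(1)$ means that its Euclidean norm is bounded independently of $T$.

**Lemma A.1 (Long-horizon structure).** *Assume (7) and $T\ge T_0$. Then:*

1. $\Sigma\preceq c(I+\mathcal G\mathcal G^\top)$ *and* $S\mathbf 1=s\mathbf 1+O(1)$.
2. $\mathbf u^*=\frac{\gamma}{1+\gamma^2}\mathbf 1+O(1)$ *and* $\mathbf r^*=\frac1{1+\gamma^2}\mathbf 1+O(1)$.
3. $\mathrm{Gap}(0)=(1+\gamma^2)\|\mathbf u^*\|^2+O(\sqrt T)$ *and* $\mathbf 1^\top H^{-1}\mathbf 1=\frac{T}{1+\gamma^2}+O(\sqrt T)$.
4. $s\,\mathbf r^{*\top}\Sigma\mathbf r^*=\|\mathbf u^*\|^2+O(\sqrt T)$ *and* $\|\mathbf b\|^2\lesssim\mathrm{tr}H$.
5. $|\mathbf 1^\top\mathcal G\mathbf u-\gamma\mathbf 1^\top\mathbf u|\lesssim\|(\mathbf u,\mathcal G\mathbf u)\|$ *for all* $\mathbf u$.

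*Proof.* Every fixed polynomial $p$ satisfies $\|p(J)\|=O(1)$, and both $p(J)\mathbf 1$ and $p(J)^\top\mathbf 1$ equal $p(1)\mathbf 1+O(1)$. Define

$$\alpha(\zeta)=\det(I-\zeta A),\qquad \pi_\xi(\zeta)=C\,\mathrm{adj}(I-\zeta A)\,\xi\quad(\xi\in\mathbb R^n),$$

and set $\mathcal M=\alpha(J)$ and $\mathcal N=\pi_B(J)$. Then $\mathcal M$ is invertible, $\mathcal M\mathcal G=\mathcal G\mathcal M=\mathcal N$, and $\pi_B(1)=\gamma\alpha(1)$. If $\omega_i$ are the columns of $\Omega^{1/2}$, then

$$\Phi:=\mathcal M\Sigma\mathcal M^\top=\sum_{i=1}^n\pi_{\omega_i}(J)\pi_{\omega_i}(J)^\top .$$

Hence $\|\Phi\|=O(1)$ and $\Phi\mathbf 1=\varphi\mathbf 1+O(1)$, where $\varphi=\sum_i\pi_{\omega_i}(1)^2=\alpha(1)^2\gamma^2/s$.

By observability, $\xi\mapsto\pi_\xi$ is injective, so it maps onto the polynomials of degree less than $n$. Some fixed linear combination of the $\pi_{\omega_i}$ therefore equals $1$. By Cauchy–Schwarz, $\|\mathbf x\|^2\lesssim\mathbf x^\top\Phi\mathbf x$ for all $\mathbf x$. Thus $\|\Phi^{-1}\|=O(1)$ and $\Phi^{-1}\mathbf 1=\mathbf 1/\varphi+O(1)$. Since $S=\mathcal N^\top\Phi^{-1}\mathcal N$, we obtain $S\mathbf 1=s\mathbf 1+O(1)$.

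By minimality and $\alpha(0)=1$, the polynomials $\alpha$ and $\pi_B$ are coprime. A Bézout identity evaluated at $J^\top$ gives $\|\mathbf x\|^2\lesssim\|\mathcal M^\top\mathbf x\|^2+\|\mathcal N^\top\mathbf x\|^2$. Hence $\Phi\preceq c(\mathcal M\mathcal M^\top+\mathcal N\mathcal N^\top)$, and congruence by $\mathcal M^{-1}$ completes item 1.

Let $\Pi$ be the orthogonal projector onto the graph $\{(\mathbf u,\mathcal G\mathbf u)\}$, whose orthogonal complement is $\{(-\mathcal G^\top\mathbf r,\mathbf r)\}$. The vectors

$$\mathbf p_1=\frac{(\mathcal M\mathbf 1,\mathcal N\mathbf 1)}{\alpha(1)}=(\mathbf 1,\gamma\mathbf 1)+O(1),\qquad \mathbf p_2=\frac{(-\mathcal N^\top\mathbf 1,\mathcal M^\top\mathbf 1)}{\alpha(1)}=(-\gamma\mathbf 1,\mathbf 1)+O(1)$$

lie in the graph and in its complement, respectively. The latter fact gives item 5. Moreover,

$$(0,\mathbf 1)=\frac{\gamma\mathbf p_1+\mathbf p_2}{1+\gamma^2}+O(1),\qquad(\mathbf 1,0)=\frac{\mathbf p_1-\gamma\mathbf p_2}{1+\gamma^2}+O(1).$$

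Items 2 and 3 follow by projecting these relations, because

$$(I-\Pi)(0,\mathbf 1)=(-\mathbf u^*,\mathbf r^*),\quad \|\Pi(0,\mathbf 1)\|^2=\mathrm{Gap}(0),\quad \|\Pi(\mathbf 1,0)\|^2=\mathbf 1^\top H^{-1}\mathbf 1.$$

The same projection shows that $\mathbf r^*=\mathcal M^\top\mathbf 1/(\alpha(1)(1+\gamma^2))+\mathbf d$, where both $\mathbf d$ and $\mathcal G^\top\mathbf d$ are $O(1)$. By item 1, $\mathbf d^\top\Sigma\mathbf d=O(1)$. Therefore

$$\mathbf r^{*\top}\Sigma\mathbf r^*=\frac{\mathbf 1^\top\Phi\mathbf 1}{\alpha(1)^2(1+\gamma^2)^2}+O(\sqrt T)=\frac{T\gamma^2}{s(1+\gamma^2)^2}+O(\sqrt T).$$

Finally, $\mathbf 1=\mathcal M^\top\mathbf 1/\alpha(1)+O(1)$ gives $\|\mathbf b\|\lesssim\|\mathcal N^\top\mathbf 1\|+\|\mathcal G\|\lesssim\sqrt{\mathrm{tr}H}$. This proves item 4. ∎

*Gaussian matrices.* Let $T\ge8$ and $N\ge2T$, and put $W=(UU^\top)^{-1}$ and $Z=\Sigma^{-1/2}VU^\dagger$. Then $Z=\Xi W^{1/2}$, where $\Xi$ is a standard Gaussian $T\times T$ matrix independent of $U$. We use

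$$\mathbb EW=\frac{I}{N-T-1},\qquad\mathbb E\|\Xi\|^4\lesssim T^2,\qquad\mathbb E\|W\|^k\lesssim N^{-k}\quad(k=1,2,3). \tag{11}$$

The first two facts are standard. The third follows by integrating the tail bound of [17, Prop. 10.4]:

$$\mathbb P\Big\{\|U^\dagger\|\ge\frac{e\sqrt N}{N-T+1}\,t\Big\}\le t^{-(N-T+1)},\qquad t\ge1.$$

*Certainty equivalence.* Let $\widehat{\mathbf u}$ be given by (3), and put $\Delta=\widehat{\mathcal G}-\mathcal G$ and $\widehat{\mathbf r}=\mathbf 1-\widehat{\mathcal G}\widehat{\mathbf u}$. From $\widehat{\mathbf u}=\widehat{\mathcal G}^\top\widehat{\mathbf r}$ and $\mathbf u^*=\mathcal G^\top\mathbf r^*$ we get

$$H(\widehat{\mathbf u}-\mathbf u^*)=\Delta^\top\widehat{\mathbf r}-\mathcal G^\top\Delta\widehat{\mathbf u},\qquad \widehat H(\widehat{\mathbf u}-\mathbf u^*)=\Delta^\top\mathbf r^*-\widehat{\mathcal G}^\top\Delta\mathbf u^*. \tag{12}$$

The matrices $H^{-1/2}[I,\ -\mathcal G^\top]$ and $\widehat H^{-1/2}[I,\ -\widehat{\mathcal G}^\top]$ have norm one, and $\widehat H\succeq I$. Hence

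$$\mathrm{Gap}(\widehat{\mathbf u})\le\|\Delta^\top\widehat{\mathbf r}\|^2+\|\Delta\widehat{\mathbf u}\|^2,\qquad \mathrm{Gap}(\widehat{\mathbf u})\le\|H\|\big(\|\Delta^\top\mathbf r^*\|^2+\|\Delta\mathbf u^*\|^2\big). \tag{13}$$

### C. Proof of Theorem II.3

Write $P=(S+sI)^{-1}$ and $\varepsilon=T^{-1/2}$. The eigenvalues of $P$ lie in $[1/(s+\bar s),1/s]$.

*Part (iii).* The expression for $\mathrm{Gap}(0)$ follows from Lemma A.1. Also,

$$N_T\asymp\mathrm{tr}H=T+\sum_{k<T}(T-k)g_k^2,$$

which is of order $T$ if $\rho<1$. Observability and controllability give $\sum_{i<n}g_{k+i}^2\asymp\|A^kB\|^2\asymp\|A^k\|^2$. Thus

$$\sum_{k\le T-n}(T-n+1-k)\|A^k\|^2\lesssim\sum_{k<T}(T-k)g_k^2\lesssim\sum_{k<T}(T-k)\|A^k\|^2.$$

For $\rho\ge1$ we have $\|A^k\|\asymp(k+1)^{\kappa-1}\rho^k$, and summing gives the other two cases.

*Part (i).* Consider a direct design with mean $\mathbf m$ and finite covariance $\Gamma$. Let $\mathbf e=\mathbf u^*/\|\mathbf u^*\|$ and $\mu=\mathbf e^\top\mathbf m$. By Lemma A.1, $\mathbf e=\pm\mathbf 1/\sqrt T+O(\varepsilon)$, and so

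$$S\mathbf e=s\mathbf e+O(\varepsilon),\qquad\mathbf e^\top H^{-1}\mathbf e=\frac{1+O(\varepsilon)}{1+\gamma^2}.$$

For $\mathbf x\perp\mathbf e$, put $\mathbf a=P\mathbf x$ and $K=\mathbf a\mathbf e^\top-\mathbf e\mathbf a^\top$. Then $\mathbf x^\top K\mathbf m=\mu\,\mathbf x^\top P\mathbf x$, and

$$\begin{aligned}\mathrm{tr}(K^\top SK)&=\mathbf a^\top S\mathbf a+\|\mathbf a\|^2\mathbf e^\top S\mathbf e-2(\mathbf a^\top\mathbf e)(\mathbf a^\top S\mathbf e)\\&\le\mathbf a^\top(S+sI)\mathbf a+O(\varepsilon)\|\mathbf a\|^2\le(1+O(\varepsilon))\,\mathbf x^\top P\mathbf x.\end{aligned}$$

Lemma II.1 now gives

$$\mathbf x^\top\Gamma\mathbf x\ge(1-O(\varepsilon))\frac{\mu^2}{N}\,\mathbf x^\top P\mathbf x\qquad\text{for all }\mathbf x\perp\mathbf e. \tag{14}$$

Let $H_0=H-\mathbf b\mathbf b^\top/\mathrm{Gap}(0)$. Since $\mathbf b=H\mathbf u^*$ and $\mathrm{Gap}(0)=\mathbf u^{*\top}H\mathbf u^*$, we have $0\preceq H_0\preceq H$ and $H_0\mathbf e=0$. Item 4 of Lemma A.1 gives $\mathrm{tr}(H_0P)=(1-O(1/T))\,\mathrm{tr}(HP)$. Summing (14) over the columns of $H_0^{1/2}$ yields

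$$\mathrm{tr}(H\Gamma)\ge\mathrm{tr}(H_0\Gamma)\ge(1-O(\varepsilon))(1+\gamma^2)\,\mu^2N_T/N.$$

By Cauchy–Schwarz, the first term of (10) is at least $(\mu-\|\mathbf u^*\|)^2/(\mathbf e^\top H^{-1}\mathbf e)$. Therefore

$$\mathbb E\,\mathrm{Gap}(\widehat{\mathbf u})\ge(1-O(\varepsilon))(1+\gamma^2)\Big[(\mu-\|\mathbf u^*\|)^2+\mu^2\frac{N_T}N\Big].$$

The bracket has minimum $\|\mathbf u^*\|^2N_T/(N+N_T)$ over $\mu$. Item 3 of Lemma A.1 completes the proof of (i).

*Part (ii).* Since $H$ may be exponentially large, we construct an exactly unbiased design and bound its covariance in every direction. Let

$$X=\Sigma^{-1/2}YU^\dagger=D+Z,\qquad\Psi=(DD^\top+sI)^{-1},\qquad\mathbf q=\Sigma^{1/2}\mathbf r^*,$$

so that $D^\top\mathbf q=\mathbf u^*$. With $R=XX^\top-DD^\top-(\mathrm{tr}W)I$, define

$$\widetilde{\mathbf u}=X^\top\mathbf q-X^\top\Psi R\,\mathbf q+WX^\top\big(\Psi+(\mathrm{tr}\Psi)I\big)\mathbf q.$$

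This design is direct. Indeed, with $F=(U^\top U)^\dagger$,

$$X^\top=UFY^\top\Sigma^{-1/2},\qquad WX^\top=UF^2Y^\top\Sigma^{-1/2},$$

while $XX^\top=\Sigma^{-1/2}YFY^\top\Sigma^{-1/2}$ and $\mathrm{tr}W=\mathrm{tr}F$.

Given $U$, the rows of $Z$ are independent centered Gaussian vectors with covariance $W$. Hence, conditionally on $U$ and for any fixed matrix $M$,

$$\mathbb E[ZZ^\top]=(\mathrm{tr}W)I,\qquad\mathbb E[Z^\top MZ^\top]=WM^\top,\qquad\mathbb E[Z^\top MZ]=(\mathrm{tr}M)W,$$

and odd moments vanish. It follows that $\mathbb E[X^\top\Psi R\mid U]=WD^\top(\Psi+(\mathrm{tr}\Psi)I)$, and so $\mathbb E[\widetilde{\mathbf u}\mid U]=\mathbf u^*$.

Fix $\mathbf x$ and regard $f=\mathbf x^\top\widetilde{\mathbf u}$ as a polynomial in $X$, with $W$ fixed. Its gradient is

$$\nabla f=\mathbf q\mathbf x^\top-\Psi X\mathbf x\mathbf q^\top X-\mathbf q\mathbf x^\top X^\top\Psi X-\Psi R\mathbf q\mathbf x^\top+\big(\Psi+(\mathrm{tr}\Psi)I\big)\mathbf q\mathbf x^\top W.$$

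Write $\nabla f=M_0+M_1$, where $M_0$ is the sum of the first three terms at $X=D$. We have $\Psi D=DP$ and $D^\top\Psi D=I-sP$. With $\mathbf a=P\mathbf x$, this gives $M_0=s\mathbf q\mathbf a^\top-D\mathbf a\mathbf u^{*\top}$. By item 4 of Lemma A.1,

$$\begin{aligned}\|M_0\|_F^2&=s^2\|\mathbf q\|^2\|\mathbf a\|^2+\|\mathbf u^*\|^2\mathbf a^\top S\mathbf a-2s(\mathbf a^\top\mathbf u^*)^2\\&\le(1+O(\varepsilon))\|\mathbf u^*\|^2\,\mathbf x^\top P\mathbf x.\end{aligned}$$

The remainder is a sum of a fixed number of rank-one matrices. Since $\|D\|$ and $\|\Psi\|$ are bounded and $\mathrm{tr}\Psi\le T/s$,

$$\|M_1\|_F\lesssim\|\mathbf q\|\|\mathbf x\|\big(\|Z\|+\|Z\|^2+T\|W\|\big).$$

By (11),

$$\mathbb E\|M_0W^{1/2}\|_F^2=\frac{\|M_0\|_F^2}{N-T-1},\qquad\mathbb E\|M_1W^{1/2}\|_F^2\lesssim\frac{T}{N^2}\|\mathbf u^*\|^2\,\mathbf x^\top P\mathbf x.$$

The Gaussian Poincaré inequality [18, Thm. 3.20] bounds the variance of a smooth function of independent standard Gaussians by its expected squared gradient norm. We apply it to $\Xi$, given $U$. As the conditional mean of $f$ is constant, $\mathrm{Var}f\le\mathbb E\|\nabla f\,W^{1/2}\|_F^2$. The triangle inequality in $L^2$ then gives

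$$\mathrm{Cov}(\widetilde{\mathbf u})\preceq\big(1+O(\varepsilon+\sqrt{T/N})\big)\frac{\|\mathbf u^*\|^2}{N}P.$$

By (10) and Lemma A.1, the direct design $\lambda\widetilde{\mathbf u}$ has expected gap at most

$$\big(1+O(\varepsilon+\sqrt{T/N})\big)\Big[(1-\lambda)^2+\lambda^2\frac{N_T}N\Big]\mathrm{Gap}(0).$$

The choice $\lambda=N/(N+N_T)$ proves (ii). ∎

### D. Proof of Theorem II.4

Since $\mathcal GH^{-1}\mathcal G^\top\preceq I$, Lemma A.1 gives $N_T^{\rm ls}\lesssim T+\mathrm{tr}\,\Sigma\lesssim\mathrm{tr}H\lesssim N_T$.

Here $\Delta=\Sigma^{1/2}Z$. By (12), $\mathrm{Gap}(\widehat{\mathbf u}_{\rm ls})=\|\mathbf d_1+\mathbf d_2\|^2$, where

$$\mathbf d_1=H^{-1/2}(\Delta^\top\mathbf r^*-\mathcal G^\top\Delta\mathbf u^*),\qquad\|\mathbf d_2\|\le\|\Delta\|\,\|(\widehat{\mathbf u}_{\rm ls}-\mathbf u^*,\widehat{\mathbf r}-\mathbf r^*)\|.$$

From $\mathbb E[\Delta_{ij}\Delta_{kl}]=\Sigma_{ik}\delta_{jl}/(N-T-1)$ we obtain

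$$\begin{aligned}(N-T-1)\,\mathbb E\|\mathbf d_1\|^2={}&(\mathbf r^{*\top}\Sigma\mathbf r^*)\,\mathrm{tr}(H^{-1})+\|\mathbf u^*\|^2\,\mathrm{tr}(\Sigma\mathcal GH^{-1}\mathcal G^\top)\\&-2\mathbf u^{*\top}H^{-1}\mathcal G^\top\Sigma\mathbf r^*.\end{aligned}$$

Item 1 of Lemma A.1 gives $\|\Sigma^{1/2}\mathcal GH^{-1}\|=O(1)$, so the last term is $O(T)$. Items 3 and 4 then give

$$\mathbb E\|\mathbf d_1\|^2=\frac{\mathrm{Gap}(0)}N\big[N_T^{\rm ls}+O(T^{-1/2}+T/N)N_T\big].$$

Let $\widehat\Pi$ be the orthogonal projector onto the graph of $\widehat{\mathcal G}$. The distance from $(\mathbf u,\widehat{\mathcal G}\mathbf u)$ to the graph of $\mathcal G$ is

$$\|(I+\mathcal G\mathcal G^\top)^{-1/2}\Delta\mathbf u\|\lesssim\|Z\|\|\mathbf u\|.$$

The two graphs have equal dimension, so $\|\widehat\Pi-\Pi\|=\|(I-\Pi)\widehat\Pi\|\lesssim\|Z\|$. Applying $\widehat\Pi-\Pi$ to $(0,\mathbf 1)$ shows that $\|(\widehat{\mathbf u}_{\rm ls}-\mathbf u^*,\widehat{\mathbf r}-\mathbf r^*)\|\lesssim\sqrt T\|Z\|$. Also, $\|\Delta\|^2\lesssim\|H\|\|Z\|^2$. By (11),

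$$\mathbb E\|\mathbf d_2\|^2\lesssim T^3\|H\|/N^2\lesssim T(N_T/N)^2.$$

The last step uses $T^2\|H\|\lesssim N_T^2$. For $\rho<1$ this holds because $\|H\|=O(1)$. For $\rho\ge1$ it holds because $T^2$ and $\|H\|$ are both $O(N_T)$.

Since $\mathbb E\|\mathbf d_1\|^2\lesssim TN_T/N$, Cauchy–Schwarz bounds the cross term by $O(T(N_T/N)^{3/2})$. The claim follows because $T\lesssim N_T\le N$. ∎

### E. Proof of Theorem II.5

Let $\tau=\lceil c_1\log(NT)\rceil>n$, with $c_1$ chosen below. For $0\le t<T-\tau$, define the set of datasets

$$\mathcal B_t=\big\{|\widehat u_t|\ge1/T\ \text{ and }\ \|\mathcal G\widehat{\mathbf u}\|\le2\sqrt T\big\}.$$

We show that $\mathbb P(\mathcal B_t)\lesssim T^{-2}$. Let $\mathbf e_t$ be the coordinate vector of $u_t$. Since $\max_{i<n}|g_{k+i}|\gtrsim\rho^k$, some row $\mathbf g^\top$ of $\mathcal G$ satisfies $M:=|\mathbf g^\top\mathbf e_t|\gtrsim\rho^{T-t}$.

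For $\theta\in[0,1]$, define $\Lambda_\theta$ as follows. In case (a) it is the rotation by $\theta$ of the pair of coordinates containing $t$. In case (b) it is $I+\theta\mathbf e_t\mathbf e_t^\top$. Fix a dataset, and let

$$\mathbf u_\theta=\widehat{\mathbf u}(\Lambda_\theta U,Y),\qquad\Theta=\{\theta\in[0,1]:(\Lambda_\theta U,Y)\in\mathcal B_t\}.$$

We claim that the Lebesgue measure of $\Theta$ satisfies

$$|\Theta|\lesssim(T^{3/2}/M)^{1/2}. \tag{15}$$

We may assume $|\Theta|>0$. Note that $|\mathbf g^\top\mathbf u_\theta|\le2\sqrt T$ on $\Theta$.

*Case (a).* The rotated pair of coordinates of $\mathbf u_\theta$ has constant norm, which is at least $1/T$. So $\mathbf g^\top\mathbf u_\theta$ is a constant plus $r\cos(\theta-\theta_0)$, with $r\ge M/T$. Since $\arccos$ is $1/2$-Hölder, (15) follows.

*Case (b).* Let $\widehat H$ and $\mathbf u_0$ refer to the original dataset. Put

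$$\lambda=1+\theta,\qquad\omega=\mathbf e_t^\top\mathbf u_0,\qquad d_\lambda=1+(\lambda^2-1)\mathbf e_t^\top\widehat H^{-1}\mathbf e_t\in[1,4].$$

By (3) and the assumption, $\mathbf u_\theta=\Lambda_\theta\big(\widehat H+(\lambda^2-1)\mathbf e_t\mathbf e_t^\top\big)^{-1}\widehat H\mathbf u_0$. The Sherman–Morrison formula gives

$$d_\lambda\mathbf u_\theta=d_\lambda\mathbf u_0-(\lambda^2-1)\omega\widehat H^{-1}\mathbf e_t+(\lambda-1)\omega\mathbf e_t.$$

In particular $\mathbf e_t^\top\mathbf u_\theta=\lambda\omega/d_\lambda$, so $|\omega|\ge1/(2T)$. The function $d_\lambda\mathbf g^\top\mathbf u_\theta$ is a polynomial of degree at most two in $\lambda$. Its linear coefficient has modulus $|\omega|M$, and it is bounded by $8\sqrt T$ on $\Theta$. Lagrange interpolation at three points of $\Theta$ that are at least $|\Theta|/4$ apart gives $|\omega|M\lesssim\sqrt T/|\Theta|^2$. This proves (15).

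The Kullback–Leibler divergence of the law of $(U,Y)$ relative to that of $(\Lambda_\theta U,Y)$ is $\frac N2\|D(\Lambda_\theta^{-1}-I)\|_F^2$. In case (b) there is an additional term $N(\log\lambda+\frac1{2\lambda^2}-\frac12)$. Both terms are $O(N\theta^2)$. By Pinsker's inequality, averaged over $\theta\in[0,h]$, and by (15),

$$\mathbb P(\mathcal B_t)\le\frac{\mathbb E|\Theta|}{h}+O(h\sqrt N)\lesssim\frac{T^{3/4}\rho^{-\tau/2}}h+h\sqrt N.$$

Take $h=N^{-1/2}T^{-2}$. For $c_1$ large enough, $\mathbb P(\mathcal B_t)\lesssim T^{-2}$. Thus none of the events $\mathcal B_t$ occurs, with probability $1-O(1/T)$.

On this event, suppose that $\mathrm{Gap}(\widehat{\mathbf u})<\mathrm{Gap}(0)$, since otherwise there is nothing to prove. Then $\|\mathcal G\widehat{\mathbf u}-\mathbf 1\|^2\le T$, so $\|\mathcal G\widehat{\mathbf u}\|\le2\sqrt T$. Hence $|\widehat u_t|<1/T$ for all $t<T-\tau$. With $\nu=\|(\widehat{\mathbf u},\mathcal G\widehat{\mathbf u})\|$, this gives $|\mathbf 1^\top\widehat{\mathbf u}|\le1+\sqrt\tau\,\nu$. By item 5 of Lemma A.1,

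$$\mathrm{Gap}(0)-\mathrm{Gap}(\widehat{\mathbf u})=2\,\mathbf 1^\top\mathcal G\widehat{\mathbf u}-\nu^2\le c(1+\sqrt\tau\,\nu)-\nu^2\lesssim\tau.\qquad∎$$

### F. Proof of Theorem II.6

*Part (i).* Stability gives $\|\mathcal G\|,\|\Sigma\|=O(1)$. Each $\widehat g_k$ is unbiased. For real numbers $\xi_k$, let $M=\sum_{k<L}\xi_kJ^k/(T-k)$. Then $\sum_k\xi_k\widehat g_k$ is an average of $N$ independent copies of $(\mathcal G\mathbf u+\mathbf v)^\top M\mathbf u$, where $\mathbf u$ and $\mathbf v$ are corresponding columns of $U$ and $V$. Therefore

$$\mathrm{Var}\Big(\sum_{k<L}\xi_k\widehat g_k\Big)\le\frac{2\|\mathcal G\|^2+\|\Sigma\|}N\|M\|_F^2\lesssim\frac1N\sum_{k<L}\frac{\xi_k^2}{T-k}.$$

By Lemma A.1, the entries of $\mathbf u^*$ and $\mathbf r^*$ are bounded. Applying the variance bound to each entry of $\Delta\mathbf u^*$ gives

$$\mathbb E\|(\Delta-\mathbb E\Delta)\mathbf u^*\|^2\lesssim\frac1N\sum_{t=0}^{T-1}\ \sum_{k\le\min\{t,L-1\}}\frac1{T-k}=\frac LN.$$

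Reversing time gives the same bound for $(\Delta-\mathbb E\Delta)^\top\mathbf r^*$.

If $L=T$, then $\mathbb E\Delta=0$. Otherwise, fix $\rho_1\in(\rho,1)$. Then $\|\mathbb E\Delta\|\le\sum_{k\ge L}|g_k|\lesssim\rho_1^L$, and the bias contributes $O(T\rho_1^{2L})$. This is $O(1/N)$ because $L\ge\log^2(NT)$. The second bound in (13) proves (i).

*Part (ii).* Put $a=A$ and $b=CB\ne0$. The regressors $y_{T-1}$ and $u_{T-1}$ are independent centered Gaussians, and they are independent of the regression noise $Cw_{T-1}$. For $N\ge4$, the inverse Wishart mean gives

$$\mathbb E(\widehat a-a)^2=\frac{C^2\Omega}{(N-3)\,\mathrm{Var}(y_{T-1})},\qquad\mathbb E(\widehat b-b)^2=\frac{C^2\Omega}{N-3}.$$

Let $\eta=|a|^T|\widehat a-a|+|\widehat b-b|$. Since $\mathrm{Var}(y_{T-1})\ge b^2a^{2(T-2)}$, we have $\mathbb E\eta^2\lesssim1/N$. By Markov's inequality, $\eta^2\lesssim1/(\delta N)$ with probability at least $1-\delta$. For $N\ge c/\delta$, this also ensures $|\widehat b|\ge|b|/2$.

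On that event, define

$$E=\mathcal G\widehat{\mathcal G}^{-1}-I=\frac b{\widehat b}\Big(I+(a-\widehat a)J(I-aJ)^{-1}\Big)-I.$$

As $\|(I-aJ)^{-1}\|\lesssim|a|^T$, we have $\|E\|\lesssim\eta$. Lower triangular Toeplitz matrices commute, so $\Delta=-E\widehat{\mathcal G}=-\widehat{\mathcal G}E$. Thus $\Delta^\top\widehat{\mathbf r}=-E^\top\widehat{\mathbf u}$ and $\Delta\widehat{\mathbf u}=-E\widehat{\mathcal G}\widehat{\mathbf u}$. The vector $(\widehat{\mathbf u},\widehat{\mathcal G}\widehat{\mathbf u})$ is an orthogonal projection of $(0,\mathbf 1)$, so its squared norm is at most $T$. The first bound in (13) gives

$$\mathrm{Gap}(\widehat{\mathbf u})\le T\|E\|^2\lesssim\frac{T}{\delta N}.\qquad∎$$
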